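\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}
\title{The Sharp Constant in the Comparison of Expected and Observed Fisher Information for Interval Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence interval for one of $p$ parameters can be built from the observed or the expected Fisher information matrix (FIM). Earlier work states that the expected FIM gives a confidence level with asymptotically no larger mean squared error (MSE), but its proof covers only errors of order $1/n$. We derive an asymptotic formula for the MSE that needs no such assumption and that holds, for identically distributed data, at every polynomial order. It shows that the observed-to-expected MSE ratio is asymptotically at least $2/(p+1)$. This constant is attained for every $p\ge2$, so the constant $1$ is valid in general only for a scalar parameter. An explicit curvature correction of the expected FIM restores the constant $1$ in every dimension. For the confidence ellipsoid of the whole parameter we obtain the sharp constant $4/(p^2+p+2)$.
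\end{abstract}

\begin{IEEEkeywords}
MLE, observed FIM, expected FIM, confidence regions, statistical curvature
\end{IEEEkeywords}

\section{Introduction}

Let $\hth$ be the maximum likelihood estimate (MLE) of $\theta^*\in\mathbb R^p$ from $n$ independent observations. In a regular model $\sqrt n(\hth-\theta^*)$ is approximately normal, so a confidence region requires only an estimate of $V_n=n\cov(\hth)$. The two standard estimates are the inverses of the observed FIM $\hat H$ and the expected FIM $\hat F$, both evaluated at $\hth$. We determine how accurate the resulting confidence levels are relative to each other.

Which matrix is preferable depends on the target. Efron and Hinkley \cite{EH} favor $\hat H$ for the variance conditional on an ancillary statistic, and Lindsay and Li \cite{LL} show that it is second-order optimal for the realized squared error. For the target $V_n$, Cao and Spall \cite{CS,Cao} favor $\hat F$. Yuan and Spall \cite{YS} carried this comparison over to the MSE of the confidence level for a scalar parameter. Jiang and Spall \cite{JS} and Jiang \cite{Jiang} extended it to each component of a vector parameter. Theorem 1 of \cite{Jiang} states that
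\begin{equation}\label{old}
\liminf_{n\to\infty}\MSE_H/\MSE_F\ge1,
\end{equation}
with strict inequality under a positive variance condition. Confidence ellipsoids are left there as an open problem.

The proof of \eqref{old} determines $\MSE_H-\MSE_F$ up to $o(1/n)$. It is conclusive when one of the two errors has order $1/n$, and gives no information when both are smaller. We give a formula for $\MSE_H$ whose \emph{relative} error tends to zero. It applies down to order $n^{-2}$ for general independent data, and down to every power of $1/n$ for intervals from identically distributed data. It has the following consequences.
\begin{itemize}
\item The ratio in \eqref{old} is asymptotically at least $2/(p+1)$, and this is attained for every $p\ge2$. Thus \eqref{old} needs an additional hypothesis when $p\ge2$. It fails on an open set of parameter values in a two-parameter normal model.
\item After an explicit correction of $\hat F^{-1}$, inequality \eqref{old} holds for all $p$, and the excess error of $\hat H$ is identified.
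\item For joint regions the corresponding constant is $4/(p^2+p+2)$, and it is attained by the ellipsoid for the whole parameter.
\end{itemize}

We build on a classical idea: to first order, $\hat H-\hat F$ is normal, independent of $\hth$, and governed by statistical curvature \cite{Efron,EH,Amari}. The decomposition of the Hessian that expresses this is the one used in \cite{Cao,Jiang}; see also \cite{McC}. The formula for the ratio at order $1/n$, which we include for completeness, is implicit in the expansions of \cite{Cao,Jiang}. Our technical contribution is to control the normal approximation relative to the size of the curvature, however small that is.

\section{Mathematical Modeling}

\subsection{Problem Description}

Let $X_1,\dots,X_n$ be independent, with densities or mass functions $p_i(x,\theta)$ whose supports do not depend on $\theta\in\Theta$. Write $l_i(\theta)=-\log p_i(X_i,\theta)$, $\avg=n^{-1}\sum_{i=1}^n$, and $\E=\E_{\theta^*}$. The observed and expected FIMs are
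\[
H(\theta)=\avg\nabla^2l_i(\theta),\qquad F(\theta)=\avg\E_\theta\nabla^2l_i(\theta),
\]
and $\hat H=H(\hth)$, $\hat F=F(\hth)$. Dependence on $n$ is usually suppressed.

Let $\xi\sim N(0,V_n)$. As in \cite{Jiang}, the level $\Pi(M)$ of a region built from an information matrix $M$ is computed from this normal law, with $M$ held fixed. For the \emph{interval} for component $j$,
\[
\Pi(M)=\pi\big(M^{-1}(j,j)\big),\qquad \pi(x)=2\Phi\Big(z_{1-\alpha/2}\sqrt{x/V_n(j,j)}\Big)-1 .
\]
By a \emph{joint region} we mean the ellipsoid for a subvector with index set $I$, or a Bonferroni box. Their levels are, respectively,
\[
\Pi(M)=P\big(\xi_I^T[M^{-1}(I,I)]^{-1}\xi_I\le c\big),\qquad
\Pi(M)=P\big(\xi_j^2\le z_{1-\alpha_j/2}^2M^{-1}(j,j)\text{ for all }j\big),
\]
where $c$ is the $1-\alpha$ quantile of $\chi^2_{|I|}$. In each case
\[
\MSE_H=\E\big[\Pi(\hat H)-\Pi(V_n^{-1})\big]^2,\qquad \MSE_F=\E\big[\Pi(\hat F)-\Pi(V_n^{-1})\big]^2 .
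\]
For intervals this is the criterion in \eqref{old}. When a matrix is undefined or not positive definite, the level may be given any value in $[0,1]$.

Each $\Pi$ is the integral of a normal density over a fixed ball or cube, after a linear change of variables. Hence, when $M$ and $V_n$ range over compact sets of positive definite matrices, the derivatives of $\Pi$ of each order are bounded, and $\frac{d}{ds}\Pi(sM)|_{s=1}$ is negative and bounded away from zero.

\subsection{Notation}

The following objects are functions of $\theta$ on a closed ball $B$ centered at $\theta^*$ and interior to $\Theta$. Let $U_i(\theta)=\nabla l_i(\theta)$ and
\[
Y_i(\theta)=\nabla^2l_i(\theta)-\E_\theta\nabla^2l_i(\theta)-\sum_{s=1}^pC_s(\theta)U_{is}(\theta).
\]
The symmetric matrices $C_s$ do not depend on $i$ and are determined by the second of the identities
\begin{equation}\label{orth}
\E_\theta Y_i(\theta)=0,\qquad \avg\E_\theta\big[Y_i(\theta)U_{is}(\theta)\big]=0\quad(1\le s\le p).
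\end{equation}
The total score vanishes at the MLE, so
\begin{equation}\label{HF}
\hat H-\hat F=\avg Y_i(\hth).
\end{equation}

Next we define linear maps $a(\Delta)\in\mathbb R$ and $w(\Delta)\in\mathbb R^r$ of a symmetric matrix $\Delta$, and a symmetric $r\times r$ matrix $Q$. In all cases $a$ is the differential of $\Pi$ at $F=F(\theta)$.

\emph{Intervals.} Let $u=F^{-1}e_j$ and $v=F^{-1}(j,j)$, and let $J$ be the identity matrix with column $j$ deleted. Put $r=p-1$ and
\[
a(\Delta)=-\pi'(v)\,u^T\Delta u,\qquad w(\Delta)=(J^TFJ)^{-1/2}J^T\Delta u,\qquad Q=\pi'(v)I_r .
\]

\emph{Joint regions.} Put $r=p(p+1)/2-1$. Let $w(\Delta)$ list the coordinates of the traceless part of $F^{-1/2}\Delta F^{-1/2}$ in a fixed orthonormal basis. Since $w$ vanishes only on multiples of $F$ and $a(F)\ne0$, the pair $(a,w)$ is a linear coordinate system. Let $Q$ be the $(w,w)$ block of the second-order Taylor term of $\Pi$ at $F$.

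In both cases, set $A_i=a(Y_i)$, $W_i=w(Y_i)$, and
\begin{gather*}
D=\Pi(F)-\Pi(V_n^{-1}),\qquad \sigma^2=\avg\E_\theta A_i^2,\qquad G=\avg\E_\theta W_iW_i^T,\\
m=\tr(QG),\qquad \rho=\tr\big((QG)^2\big),\qquad
L=\Big(D+\frac mn\Big)^2+\frac{\sigma^2}{n}+\frac{2\rho}{n^2},\qquad R_n=\E L(\hth).
\end{gather*}
Inside expectations these functions are set to zero when $\hth\notin B$. We also write
\[
b_n^2=\nabla D(\theta^*)^TF(\theta^*)^{-1}\nabla D(\theta^*),\qquad \sigma_n^2=\sigma^2(\theta^*).
\]

For intervals, the \emph{corrected expected variance} and its error are
\begin{equation}\label{corr}
\hat v_C=\hat F^{-1}(j,j)+\frac1n\tr G(\hth),\qquad \MSE_C=\E\big[\pi(\hat v_C)-(1-\alpha)\big]^2 .
\end{equation}
The estimate $\hat v_C$ depends on the data only through $\hth$, and does not involve $V_n$ or $\alpha$. For $p=1$ the correction is zero.

A quantity is \emph{negligible} if it is $O(n^{-q})$ for every $q$. For an array $f=(f_i)$, with $f_i$ a function of $X_i$, write
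\[
t=n^{-1/2},\qquad \|f\|_q=(\avg\E|f_i|^q)^{1/q},\qquad S(f)=t\sum_i(f_i-\E f_i).
\]

\subsection{Conditions}

\begin{itemize}
\item[C1.] Each $l_i$ is infinitely differentiable near $B$. The envelopes $\Lambda_{i,k}=1+\max_{1\le|\beta|\le k}\sup_{B}|\partial^\beta l_i|$ satisfy $\sup_i\sup_{\theta\in B}\E_\theta\Lambda_{i,k}^q<\infty$ for all $k,q$.
\item[C2.] For large $n$, the eigenvalues of $F(\theta)$ are bounded away from zero, uniformly on $B$.
\item[C3.] $P(|\hth-\theta^*|>\epsilon)$ is negligible for each $\epsilon>0$, and $\limsup_n\E|\hth|^3<\infty$.
\end{itemize}
These conditions ask for more smoothness than a first-order analysis does. In return, no convergence of expected remainder terms has to be assumed. The data may be discrete, and $F$ need not converge as $n\to\infty$.

Let $\phi$ be a polynomial in the derivatives of $l_i$. By C1 and Fubini's theorem along segments, $\E_\theta\phi$ is Lipschitz, with derivative $\E_\theta(\nabla\phi-\phi U_i)$. This derivative has the same form, so $\E_\theta\phi$ is smooth, with derivatives bounded uniformly in $i$. In particular $\E_\theta U_i(\theta)=0$ and $F=\avg\E_\theta U_iU_i^T$.

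The following condition is needed only for errors smaller than $n^{-2}$. It holds for identically distributed data and for periodic designs.
\begin{itemize}
\item[C4.] Either $p=1$, or the $p_i$ take finitely many distinct forms, each shared by a fraction of the sample that is bounded away from zero.
\end{itemize}

\subsection{Existing lemmas}

\begin{lemma}[Marcinkiewicz--Zygmund; see \cite{CT}]\label{MZ}
For $q\ge2$, $\E|S(f)|^q\le C_q\|f\|_q^q$.
\end{lemma}
With Markov's inequality, this shows that $P(|S(f)|>n^\epsilon)$ is negligible whenever $\epsilon>0$ and every $\|f\|_q$ is bounded.

\begin{lemma}[see \cite{McC}]\label{cum}
(i) A mixed moment is the sum, over all partitions of its factors, of the products of the joint cumulants of the blocks. Conversely, a joint cumulant is a fixed linear combination of the corresponding products of moments. Cumulants add over independent summands, and those of order above two vanish for normal vectors.

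(ii) If $(A,W)$ is centered normal, $\var A=\sigma^2$, $\cov W=G$, and $Q$ is symmetric, then
\[
\E(D+A+W^TQW)^2=(D+\tr QG)^2+\sigma^2+2\tr\big((QG)^2\big)\qquad(D\in\mathbb R).
\]
\end{lemma}

\section{Theoretical analysis}

\subsection{Preliminary results}

Assume C1--C3. Fix an integer $K\ge2$ and a small $\epsilon>0$. We write $\Ot(x)$ for a quantity bounded by $Cn^{C_0\epsilon}x$, where $C_0$ depends only on $p$ and $K$. Thus $\Ot(t)=o(1)$ when $\epsilon$ is small enough. Put
\[
\Lambda_i=\Lambda_{i,K+4},\qquad U_i^*=U_i(\theta^*),\qquad F_*=F(\theta^*),\qquad Z=-F_*^{-1}S(U^*),\qquad \delta=\sqrt n(\hth-\theta^*).
\]

\begin{lemma}\label{mle}
There is an event $\Omega$, whose complement has negligible probability, on which $\hth\in B$, $\avg\Lambda_i\le C$, and
\[
|Z|,|\delta|\le n^{2\epsilon},\qquad \delta-Z=\Ot(t),\qquad \hat H-\hat F=\Ot(t).
\]
Moreover $V_n=F_*^{-1}+\Ot(t^2)$.
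\end{lemma}

\begin{proof}
By Lemma \ref{MZ}, we may require that $\avg\Lambda_i\le C$ and $|S(\partial^\beta l(\theta^*))|\le n^\epsilon$ for $1\le|\beta|\le3$. Then $H$ is Lipschitz on $B$ with a fixed constant, and $H(\theta^*)=F_*+\Ot(t)$. Hence $H$ is uniformly positive definite on a fixed smaller ball. By C3 we may also require that $\hth$ lie in that ball. This defines $\Omega$.

On $\Omega$ the likelihood equation gives $|\delta|\le C|Z|\le n^{2\epsilon}$, and so $\hat H-\hat F=\Ot(t)$. Expanding the equation to second order gives $\delta=Z+tZ_2+\Ot(t^2)$. Here $Z_2$ is a vector of quadratic forms, with bounded coefficients, in $S(U^*)$ and $S(\nabla^2l(\theta^*))$. Third moments of these centered sums are $O(t)$, so $\E ZZ_2^T=O(t)$. The contribution of $\Omega^c$ to the first two moments of $\delta$ is negligible by C3 and H\"older's inequality. Since $\cov Z=F_*^{-1}$, the formula for $V_n$ follows.
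\end{proof}

Consequently $D$, $a$, $w$ and $Q$ have $\theta$-derivatives of every order that are bounded uniformly for large $n$.

\begin{lemma}\label{struct}
Uniformly for $\theta\in B$, large $n$, and small $\Delta$,
\[
\Pi(F+\Delta)-\Pi(F)=a(\Delta)+w(\Delta)^TQw(\Delta)+O\Big(|\Delta|\big(|a(\Delta)|+|w(\Delta)|^2\big)\Big).
\]
\end{lemma}

\begin{proof}
For intervals, use the identities
\[
(F+\Delta)^{-1}(j,j)=v-u^T\Delta u+u^T\Delta(F+\Delta)^{-1}\Delta u,\qquad
F^{-1}=\frac{uu^T}{v}+J(J^TFJ)^{-1}J^T .
\]
The last term of the first identity equals $(1+O(|\Delta|))\,u^T\Delta F^{-1}\Delta u$. By the second identity, $u^T\Delta F^{-1}\Delta u=(u^T\Delta u)^2/v+|w|^2$. Now expand $\pi$ to first order at $v$, noting that $\pi'(v)$ is bounded away from zero.

For joint regions, the coordinates $(a,w)$ have a uniformly bounded inverse. The quadratic Taylor terms that contain $a$ are $O(|\Delta||a|)$, and the cubic remainder is $O(|\Delta|(a^2+|w|^2))$.
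\end{proof}

We now introduce scales that adapt to the size of the curvature. Let $\theta_h=\theta^*+th$. For $f=D$, $A_i$ or $W_i$, let
\[
f[h]=\sum_{|\beta|\le K+1}f_\beta h^\beta,\qquad f_\beta=t^{|\beta|}\partial^\beta f(\theta^*)/\beta!,
\]
be the Taylor polynomial of $h\mapsto f(\theta_h)$. For $|h|\le n^{2\epsilon}$, the remainder is $\Ot(t^{K+2})$ for $D$ and $\Ot(t^{K+2})\Lambda_i$ for $A_i$ and $W_i$. Define
\begin{gather*}
\lambda_D=t^K+\sum_\beta|D_\beta|,\qquad \lambda_A=t^K+\sum_\beta\|A_\beta\|_2,\qquad \lambda_W=t^K+\sum_\beta\|W_\beta\|_4,\\
\omega=\lambda_D+t\lambda_A+t^2\lambda_W^2 .
\end{gather*}
All four are bounded, and the term $t^K$ lets them absorb Taylor remainders and negligible quantities. Finally, put
\[
S_A[h]=\sum_\beta S(A_\beta)h^\beta,\quad S_W[h]=\sum_\beta S(W_\beta)h^\beta,\quad
\tilde\sigma^2(h)=\var S_A[h],\quad \tilde G(h)=\cov S_W[h].
\]

\begin{lemma}\label{transfer}
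For $f=A$ or $W$ and each $\beta$,
\begin{equation}\label{coef}
\avg\E f_{i\beta}=\Ot(t^2\lambda_f),\qquad \avg\E\big[f_{i\beta}U_i^{*T}\big]=\Ot(t\lambda_f),\qquad \avg|\E f_{i\beta}|^2=\Ot(t^2\lambda_f^2).
\end{equation}
Uniformly for $|h|\le n^{2\epsilon}$,
\begin{equation}\label{covs}
\tilde\sigma^2(h)=\sigma^2(\theta_h)+\Ot(t\lambda_A^2),\qquad \tilde G(h)=G(\theta_h)+\Ot(t\lambda_W^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $|h|\le n^{2\epsilon}$. On $\{\Lambda_i\le n^\epsilon\}$,
\[
p_i(X_i,\theta_h)/p_i(X_i,\theta^*)=1-th^TU_i^*+\Ot(t^2).
\]
The complementary event has negligible probability under both laws, uniformly in $i$. So if $|\phi_i|\le C\Lambda_i^2$, then up to negligible terms
\begin{align}
\E_{\theta_h}\phi_i&=\E\phi_i-th^T\E[\phi_iU_i^*]+\Ot(t^2)\E|\phi_i|,\label{lr2}\\
\E_{\theta_h}\phi_i&=\E\phi_i+\Ot(t)\E|\phi_i|.\label{lr1}
\end{align}

Let $g_i$ be a coordinate of $f_i(\theta_h)$, so that $\|g\|_2=\Ot(\lambda_f)$. Apply \eqref{lr1} to the coordinates of $g_iU_i(\theta_h)$ and average over $i$. The left side vanishes by \eqref{orth}. Since $U_i(\theta_h)-U_i^*=\Ot(t)\Lambda_i$, the Cauchy--Schwarz inequality gives
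\[
\avg\E[g_iU_i^*]=\Ot(t\lambda_f).
\]
Next take $\phi_i=g_i$, for which $\E_{\theta_h}g_i=0$. Then \eqref{lr2} and the last display give $\avg\E g_i=\Ot(t^2\lambda_f)$, while \eqref{lr1} gives $\avg(\E g_i)^2=\Ot(t^2\lambda_f^2)$. Last, apply \eqref{lr1} to a product of two coordinates of $f_i(\theta_h)$. This shows that their averaged covariances under $\theta^*$ and $\theta_h$ differ by $\Ot(t\lambda_f^2)$.

Because $t^{K+2}\le t^2\lambda_f$, all these bounds remain true when $f_i(\theta_h)$ is replaced by $f_i[h]$ in the expectations under $\theta^*$. This proves \eqref{covs}. The coefficients of a polynomial of degree at most $K+1$ are fixed linear combinations of its values at finitely many points of the unit ball, which gives \eqref{coef}.
\end{proof}

\begin{lemma}\label{risk}
Suppose that $K=2$, or that $\Pi$ is an interval level and C4 holds. Then
\[
\MSE_H=(1+o(1))R_n+o(n^{-K}).
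\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a polynomial.} Let
\[
\zeta_f=\lambda_f+\sum_\beta|S(f_\beta)|\qquad(f=A,W).
\]
Lemma \ref{MZ} gives $\E\zeta_A^2\le C\lambda_A^2$ and $\E\zeta_W^4\le C\lambda_W^4$. Work on $\Omega$, with $a$ and $w$ taken at $\hth$. By \eqref{HF} and the first bound in \eqref{coef},
\[
a(\hat H-\hat F)=\avg A_i(\hth)=tS_A[\delta]+\Ot(t^2\lambda_A)=tS_A[Z]+\Ot(t^2\zeta_A).
\]
In the same way,
\[
w(\hat H-\hat F)=tS_W[Z]+\Ot(t^2\zeta_W),\qquad D(\hth)=D[Z]+\Ot(t\lambda_D).
\]
Also $Q(\hth)=Q_*+\Ot(t)$, where $Q_*=Q(\theta^*)$. Lemma \ref{struct} now gives
\[
\Pi(\hat H)-\Pi(V_n^{-1})=T+\Ot(t)\big(\lambda_D+t\zeta_A+t^2\zeta_W^2\big),
\]
where
\[
T=D[Z]+tS_A[Z]+t^2S_W[Z]^TQ_*S_W[Z].
\]
On $\Omega$, the $L^2$ norm of $T$ is $\Ot(\omega)$ and that of the remainder is $\Ot(t\omega)$. Levels are bounded and $T$ has bounded moments, so $\Omega^c$ contributes negligibly. Hence
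\begin{equation}\label{step1}
\MSE_H=\E T^2+\Ot(t\omega^2).
\end{equation}

\emph{Step 2: comparison with normal variables.} The square $T^2$ is a polynomial of bounded degree in the coordinates of
\[
Z,\qquad S(A_\beta)/\lambda_A,\qquad S(W_\beta)/\lambda_W,
\]
and its coefficients are $O(\omega^2)$. If a monomial has $N_A$ factors of the second kind and $N_W$ of the third, then
\begin{equation}\label{holder}
N_A/2+N_W/4\le1 .
\end{equation}

Consider a joint cumulant of $k\ge3$ factors of such a monomial. It equals $t^{k-2}$ times the average over $i$ of the joint cumulant of the $i$th summands. Expand the latter into moments by Lemma \ref{cum}(i). On $\{\Lambda_i\le n^\epsilon\}$ each summand of $Z$ is $\Ot(1)$. The complementary event contributes negligibly, because every summand is at most $Ct^{-K}\Lambda_i$. By \eqref{holder} we can apply H\"older's inequality, first in the expectations and then in the average over $i$. This bounds the average by $\Ot(1)$ times a product of terms $\|A_\beta\|_2/\lambda_A\le1$ and $\|W_\beta\|_4/\lambda_W\le1$, plus a negligible term. So each such cumulant is $\Ot(t)$.

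All the factors are centered and have bounded covariances. By \eqref{coef}, the covariances between $Z$ and the other factors are $\Ot(t)$. Lemma \ref{cum}(i) therefore allows the following replacement, at a cost of $\Ot(t\omega^2)$ in $\E T^2$. Replace $Z$ by $\tilde Z\sim N(0,F_*^{-1})$, and replace $(S(A_\beta),S(W_\beta))_\beta$ by a centered normal vector with the same covariance, independent of $\tilde Z$. Conditioning on $\tilde Z$ and using Lemma \ref{cum}(ii), we obtain
\begin{equation}\label{step2}
\E T^2=\tilde R+\Ot(t\omega^2),\qquad \tilde R=\E\tilde L(\tilde Z),
\end{equation}
where
\[
\tilde L(h)=\big(D[h]+t^2\tr Q_*\tilde G(h)\big)^2+t^2\tilde\sigma^2(h)+2t^4\tr\big((Q_*\tilde G(h))^2\big).
\]
All three terms are nonnegative, since $Q_*\tilde G$ has the same eigenvalues as the symmetric matrix $\tilde G^{1/2}Q_*\tilde G^{1/2}$.

The polynomial $\tilde L$ has bounded degree and coefficients $O(\omega^2)$. Each fixed moment of $Z$ differs from that of $\tilde Z$ by $O(t)$. On $\Omega$, Lemma \ref{mle} and \eqref{covs} give
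\[
\tilde L(Z)=\tilde L(\delta)+\Ot(t\omega^2)=L(\hth)+\Ot(t\omega^2).
\]
Therefore
\begin{equation}\label{step2b}
R_n=\tilde R+\Ot(t\omega^2).
\end{equation}

\emph{Step 3: the error is relatively small.} On polynomials of degree at most $K+1$, the $L^2$ norm under $N(0,F_*^{-1})$ is equivalent to the Euclidean norm of the coefficients. The constants are uniform in $n$, because $F_*$ stays in a compact set of positive definite matrices. Applied to $D[h]$, this gives
\[
\lambda_D^2\le C\big(t^{2K}+\E D[\tilde Z]^2\big)\le C\big(t^{2K}+\tilde R+t^4\lambda_W^4\big).
\]
Apply it to the random polynomial $S_A[h]$ and take expectations, to get $\sum_\beta\var S(A_\beta)\le C\E\tilde\sigma^2(\tilde Z)$. By \eqref{coef}, $\|A_\beta\|_2^2=\var S(A_\beta)+\Ot(t^2\lambda_A^2)$. Absorbing the last term yields
\begin{equation}\label{lamA}
\lambda_A^2\le C\big(t^{2K}+\E\tilde\sigma^2(\tilde Z)\big).
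\end{equation}
Hence $\omega^2\le C(\tilde R+t^{2K}+t^4\lambda_W^4)$. We claim that
\begin{equation}\label{omega}
\omega^2\le C(\tilde R+t^{2K}).
\end{equation}
For $K=2$ this holds because $\lambda_W$ is bounded. For $p=1$ it holds because $W$ is absent and $\lambda_W=t^K$.

In the remaining case there are finitely many forms of $p_i$. For each form, the coordinates of $W_{i\beta}$ are the same for all $i$ of that form, as functions of the observation. They lie in the span of $1$ and the $\partial^\gamma l_i(\theta^*)$ with $1\le|\gamma|\le K+3$. This space is finite-dimensional and does not depend on $n$, so its $L^4$ and $L^2$ norms are equivalent. Each form has a frequency bounded away from zero, so $\|W_\beta\|_4\le C\|W_\beta\|_2$. The argument for \eqref{lamA} then gives
\[
\lambda_W^2\le C\big(t^{2K}+\E\tr\tilde G(\tilde Z)\big).
\]
For intervals $Q_*$ is a multiple of the identity that is bounded away from zero, so $(\tr\tilde G)^2\le C\tr((Q_*\tilde G)^2)$. Jensen's inequality gives $t^4\lambda_W^4\le C(t^{2K}+\tilde R)$, which proves \eqref{omega}.

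By \eqref{step1}, \eqref{step2}, \eqref{step2b} and \eqref{omega}, both $\MSE_H$ and $R_n$ equal $\tilde R+o(1)(\tilde R+n^{-K})$. The lemma follows.
\end{proof}

\subsection{Main result}

\begin{theorem}[Intervals]\label{main}
Assume C1--C3 and fix a component $j$. Let $K=2$; if C4 holds, let $K\ge2$ be arbitrary.
\begin{itemize}
\item[(a)] We have
\[
\MSE_H=(1+o(1))\left\{\MSE_C+\E\left[\frac{\sigma^2(\hth)}{n}+\frac{2\rho(\hth)}{n^2}\right]\right\}+o(n^{-K}).
\]
In particular, $\liminf\MSE_H/\MSE_C\ge1$ whenever $\liminf n^K\MSE_C>0$.
\item[(b)] We have
\[
\MSE_H\ge\Big(\frac2{p+1}-o(1)\Big)\MSE_F-o(n^{-K}).
\]
In particular, $\liminf\MSE_H/\MSE_F\ge2/(p+1)$ whenever $\liminf n^K\MSE_F>0$.
\item[(c)] If $\liminf(b_n^2+\sigma_n^2)>0$, then
\[
\frac{\MSE_F}{\MSE_H}=\frac{b_n^2}{b_n^2+\sigma_n^2}+o(1).
\]
\item[(d)] For every $p\ge2$ there is a curved exponential family, with identically distributed observations and satisfying C1--C4, in which $n^2\MSE_F$ has a positive limit and $\MSE_H/\MSE_F\to2/(p+1)$.
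\end{itemize}
\end{theorem}

\begin{proof}
(a) For $\hth\in B$, Taylor's formula gives
\[
\pi(\hat v_C)-(1-\alpha)=D+\frac mn+O\Big(\frac{(\tr G)^2}{n^2}\Big),
\]
with all functions evaluated at $\hth$. Now $\tr G$ is bounded, and $(\tr G)^2/n^2\le C\rho/n^2\le CL$. So the remainder is $O(L^{1/2}/n)$. Since $|D+m/n|\le L^{1/2}$, we get $\MSE_C=\E(D+m/n)^2+O(R_n/n)$ up to a negligible term. The expression in braces is therefore $(1+o(1))R_n$ up to a negligible term, and Lemma \ref{risk} applies.

(b) Suppose $r\ge1$. The matrix $QG$ has $r$ real eigenvalues, so $m^2\le r\rho$. With $x=m/n$,
\begin{equation}\label{key}
L\ge(D+x)^2+\frac{2x^2}{r}=\frac{2}{r+2}D^2+\frac{r+2}{r}\Big(x+\frac{rD}{r+2}\Big)^2\ge\frac2{r+2}D^2 .
\end{equation}
For $r=0$ we have $L\ge D^2$ directly. Now $\E D(\hth)^2$ differs negligibly from $\MSE_F$, and $r+2=p+1$. Apply Lemma \ref{risk}.

(c) Lemma \ref{mle} gives $D(\theta^*)=\Ot(t^2)$, and so $D(\hth)=t\nabla D(\theta^*)^TZ+\Ot(t^2)$ on $\Omega$. Hence $n\MSE_F=b_n^2+o(1)$ and $nR_n=b_n^2+\sigma_n^2+o(1)$. Apply Lemma \ref{risk}.

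(d) The family is constructed in Section \ref{exB}.
\end{proof}

Part (c) recovers \eqref{old} in the range covered by the argument of \cite{Jiang}. The strictness condition given there is $\liminf\sigma_n^2>0$ in our notation, and it yields strict inequality here because $b_n$ is bounded. For $p=1$, part (b) extends \eqref{old} to errors of every polynomial order.

The reason for the smaller constant when $p\ge2$ is the nonnegative term $|w|^2$ that appears when $\hat H$ is inverted. Its mean can offset a downward bias of $\hat F^{-1}(j,j)$. It has only $p-1$ degrees of freedom, however, so its variance limits the gain, as \eqref{key} shows. The correction \eqref{corr} supplies the mean without the variance.

\begin{theorem}[Joint regions]\label{joint}
Assume C1--C3. For the ellipsoid of any subvector, and for the Bonferroni box,
\[
\MSE_H=(1+o(1))R_n+o(n^{-2})\ge\Big(\frac4{p^2+p+2}-o(1)\Big)\MSE_F-o(n^{-2}),
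\]
and the statement of Theorem \ref{main}(c) holds. For the ellipsoid of the whole parameter, with $p\ge2$ and quantile $c\ne p+2$, there is a model satisfying C1--C4 in which $n^2\MSE_F$ has a positive limit and $\MSE_H/\MSE_F\to4/(p^2+p+2)$.
\end{theorem}

\begin{proof}
Use Lemma \ref{risk} with $K=2$, and \eqref{key} with $r=p(p+1)/2-1$. The proof of Theorem \ref{main}(c) is unchanged. The model is constructed in Section \ref{exC}.
\end{proof}

\section{Analytical study}

We compute the limiting ratio in three models. Each consists of identically distributed observations from a curved exponential family. We take $\Theta$ to be a small compact ball around $\theta^*$, on which the model is identifiable. Conditions C1, C2 and C4 are immediate. For C3, note that the average log-likelihood differs from its mean by at most a constant times the norm of the centered sample means, uniformly on $\Theta$, up to a term free of $\theta$. Its mean has a unique maximum at $\theta^*$, so Lemma \ref{MZ} gives C3.

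When the centered sample means are small, $\hth$ is an analytic function of them. We write $O_k$ for a term of order at least $k$ in these means. Its $L^q$ norms are $O(n^{-k/2})$, and the event that the means are not small has negligible probability. In the first two models $V_n(1,1)\to1$. Expanding $\pi$ then shows that the limiting ratio of MSEs can be computed from the variance estimates themselves.

\subsection{A normal model with mean on a helicoid}

Let $X_i\sim N((\psi\cos s,\psi\sin s,s),I_3)$, with $\theta=(\psi,s)$, $\theta^*=(\mu,0)$ and $j=1$. Then $F=\operatorname{diag}(1,1+\psi^2)$, so $\hat F^{-1}(1,1)=1$. Write the sample mean as $(\mu+x_1,x_2,x_3)$, and put
\[
g=1+\mu^2,\qquad s_1=(x_3+\mu x_2)/g,\qquad e=x_2-\mu s_1 .
\]
The variables $x_1,s_1,e$ are independent and normal, with variances $1/n$, $1/(gn)$, $1/(gn)$. The likelihood equations are
\[
\psi=(\mu+x_1)\cos s+x_2\sin s,\qquad s=x_3+\psi\{x_2\cos s-(\mu+x_1)\sin s\}.
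\]
They give $\hat s=s_1+x_1(e-\mu s_1)/g+O_3$ and
\[
\hat\psi=\mu+x_1+\Big(es_1+\frac{\mu s_1^2}2\Big)+x_1\Big(\frac{e(e-\mu s_1)}g-\frac{s_1^2}2\Big)+O_4 .
\]
Therefore
\[
V_n(1,1)=1+\frac1n\Big(\frac{1+\mu^2/2}{g^2}+\frac2{g^2}-\frac1g\Big)+O(n^{-3/2})=1+\frac{d}{g^2n}+O(n^{-3/2}),\qquad d=2-\frac{\mu^2}2 .
\]
Also $\hat H(1,1)=1$, $\hat H(1,2)=-e+O_2$ and $\hat H(2,2)=g+O_1$. So $\hat H^{-1}(1,1)=1+e^2/g+O_3$, where $nge^2\sim\chi_1^2$. For $|\mu|\ne2$,
\[
\frac{\MSE_H}{\MSE_F}\to\frac{\E(\chi_1^2-d)^2}{d^2}=1-\frac{4(1-\mu^2)}{(4-\mu^2)^2}.
\]
The limit is below $1$ whenever $|\mu|<1$. By the screw symmetry of the model, the same is true for every value of $s^*$. At $\mu=0$ we have $\tr G=1$, and $\MSE_F$, $\MSE_H$, $\MSE_C$ are asymptotically in the proportion $4:3:1$.

\subsection{An extremal model for intervals}\label{exB}

For $\kappa\ge-2$, consider the law that puts mass $1/(2\kappa+6)$ at each of $\pm\sqrt{\kappa+3}$ and the rest at $0$. Its cumulant generating function is
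\[
k(s)=s^2/2+\kappa s^4/24+O(s^6).
\]
Let $P_s$ be its exponential tilt with natural parameter $s$.

Let $r=p-1\ge1$, $s_0\in\mathbb R$ and $s\in\mathbb R^r$. One observation has three independent parts, with laws $P_{s_0}$, $N(s,I_r)$ and $N(s_0s,I_r)$. Their sample means are $x$, $x'$ and $y$. Near $\theta^*=0$ we use the coordinates $\theta=(\psi,s)$, where
\[
\psi=s_0\big(1+|s|^2/2+\kappa s_0^2/12\big),
\]
and we take $j=1$. The likelihood equations are
\[
k'(s_0)=x+s^T(y-s_0s),\qquad s=x'+s_0(y-s_0s).
\]
They give $\hat s=x'+xy+O_3$ and $\hat s_0=x+y^Tx'+x(|y|^2-|x'|^2-\kappa x^2/6)+O_4$. Hence
\[
\hat\psi=x+y^Tx'+x\big(|y|^2-|x'|^2/2-\kappa x^2/12\big)+O_4 .
\]
Since $\E x^4=3n^{-2}+O(n^{-3})$,
\[
V_n(1,1)=1+\frac{r+2r-r-\kappa/2}{n}+O(n^{-3/2}).
\]

In the coordinates $(s_0,s)$,
\[
F=\begin{pmatrix}k''(s_0)+|s|^2&s_0s^T\\ s_0s&(1+s_0^2)I_r\end{pmatrix},\qquad
H=F-\begin{pmatrix}0&(y-s_0s)^T\\ y-s_0s&0\end{pmatrix}.
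\]
At a stationary point both matrices transform by the Jacobian. The variance estimates for $\psi$ are therefore $\nabla\psi^TF^{-1}\nabla\psi$ and $\nabla\psi^TH^{-1}\nabla\psi$, with $\nabla\psi=(1+|s|^2/2+\kappa s_0^2/4,\ s_0s)$. In the coordinates $\theta$ this gives
\[
\hat F^{-1}(1,1)=1+O_4,\qquad \hat H^{-1}(1,1)=1+|y|^2+O_3,\qquad n|y|^2\sim\chi_r^2 .
\]
Choose $\kappa=2r-4$, so that $n(V_n(1,1)-1)\to r+2$. Then $n^2\MSE_F$ has a positive limit, and
\[
\frac{\MSE_H}{\MSE_F}\to\frac{\E(\chi_r^2-r-2)^2}{(r+2)^2}=\frac{2r+4}{(r+2)^2}=\frac2{p+1}.
\]
This proves Theorem \ref{main}(d).

\subsection{An extremal model for ellipsoids}\label{exC}

Let $r=p(p+1)/2-1$, the dimension of the space of traceless symmetric matrices, which we give the Frobenius norm. For $s\in\mathbb R^p$ put $q(s)=\frac12(ss^T-|s|^2I/p)$, and fix $\gamma>0$. One observation consists of independent variables with laws $P_{s_1},\dots,P_{s_p}$, together with an independent normal element of that space, with mean $\gamma q(s)$ and identity covariance. The sample means are $x\in\mathbb R^p$ and the matrix $y$. The true value is $s=0$. Below, $c_1,\dots,c_4$ depend only on $p$.

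With $k'$ and cubes of vectors taken coordinatewise, the likelihood equation is
\[
k'(s)=x+\gamma(y-\gamma q(s))s .
\]
In the coordinates $s$,
\[
H=F-\gamma(y-\gamma q(s)),\qquad F=I+O(|s|^2),\qquad \tr F=p+(\kappa/2+c_1\gamma^2)|s|^2+O(|s|^4),
\]
where $c_1=(p+1)/2-1/p$. We use instead the coordinates
\[
\theta=s+\kappa s^3/12+c_2\gamma^2|s|^2s,\qquad c_2=c_1/(2p+4).
\]
The Jacobian is $I+O(|s|^2)$, with trace $p+\frac12(\kappa/2+c_1\gamma^2)|s|^2$. It therefore cancels the quadratic term of $\tr F$, and in the new coordinates
\begin{equation}\label{exFH}
\hat F=I+O_2,\qquad \tr\hat F=p+O_4,\qquad \hat H=I-\gamma y+O_2,\qquad \tr\hat H=p+O_3 .
\end{equation}
Solving the likelihood equation gives
\[
\hth=x+\gamma yx+\gamma^2y^2x+c_3\gamma^2|x|^2x-\kappa x^3/12+O_4 .
\]
Since $\E y^2=rI/(pn)$ and $\E|x|^2xx^T=(p+2)I/n^2+O(n^{-3})$,
\[
V_n=(1+\nu/n)I+O(n^{-3/2}),\qquad \nu=c_4\gamma^2-\kappa/2 .
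\]

Now $\Pi(M)=\Psi(V_n^{1/2}MV_n^{1/2})$, where $\Psi(M)$ is the $N(0,M)$ measure of the ball $\{|z|^2\le c\}$. Let $f_p$ be the $\chi^2_p$ density. We claim that
\begin{equation}\label{Psi}
\Psi(I+\Delta)=1-\alpha-\frac{cf_p(c)}p\tr\Delta+c_5|\Delta|^2+O\big(|\Delta||\tr\Delta|+|\Delta|^3\big),\qquad
c_5=\frac{cf_p(c)(p+2-c)}{2p(p+2)} .
\end{equation}
The linear term follows from rotational invariance and $\Psi(\tau I)=P(\chi_p^2\le c/\tau)$. For traceless $\Delta$, the heat equation shows that the quadratic term is the integral over the ball of $\frac18(\sum_{i,j}\Delta_{ij}\partial_i\partial_j)^2\varphi$, where $\varphi$ is the standard normal density. Averaging over rotations replaces the squared operator by $2|\Delta|^2/(p(p+2))$ times the squared Laplacian. The integral over the ball of the squared Laplacian of $\varphi$ is
\[
4\,\partial_\tau^2P(\chi_p^2\le c/\tau)\big|_{\tau=1}=2cf_p(c)(p+2-c).
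\]
This proves \eqref{Psi}.

By \eqref{exFH} and \eqref{Psi}, up to $O(n^{-3/2})$ in $L^2$,
\[
\Pi(\hat F)-(1-\alpha)=-\frac{cf_p(c)\nu}{n},\qquad
\Pi(\hat H)-(1-\alpha)=-\frac{cf_p(c)\nu}{n}+c_5\gamma^2|y|^2,
\]
and $n|y|^2\sim\chi_r^2$. If $c\ne p+2$, then $c_5\ne0$. Choose $\kappa$ so that $cf_p(c)\nu=(r+2)c_5\gamma^2$. This $\kappa$ is $O(\gamma^2)$, so it is admissible for small $\gamma$. Then $n^2\MSE_F$ has a positive limit, and
\[
\frac{\MSE_H}{\MSE_F}\to\frac{\E(\chi_r^2-r-2)^2}{(r+2)^2}=\frac2{r+2}=\frac4{p^2+p+2}.
\]
This completes the proof of Theorem \ref{joint}.

\section{Conclusions and future work}

When either error has order $1/n$, the expected FIM gives a confidence level that is asymptotically at least as accurate as that from the observed FIM, for intervals and for joint regions. When both errors are smaller, the order can be reversed. The best general constant is $2/(p+1)$ for intervals and $4/(p^2+p+2)$ for the full ellipsoid. For intervals, the corrected expected variance \eqref{corr} is asymptotically at least as accurate as the observed one in both regimes.

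Our results concern the normal-theory level used in \cite{YS,JS,Jiang}. They make no claim about exact coverage probabilities, which also reflect the non-normality of the MLE. We have not determined the best constant for proper subvector ellipsoids or for boxes, nor the behavior of joint regions below order $n^{-2}$. Dependent observations, such as those from the state-space models simulated in \cite{Jiang}, would require versions of Lemmas \ref{transfer} and \ref{risk} for dependent sums.

\end{document}
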